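# The Price of a Linear Memory in Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Zrnic and Hardt model a data analyst as a dynamical system. They prove that contractive dynamics limit overfitting in any dimension, provided that the hidden state lies on a grid. We ask how much of this survives for the basic example behind their model, a linear time-invariant system with a real-valued state.

The answer depends on one control-theoretic quantity, the *erasure time* $\tau$: the number of steps needed to cancel a unit input using inputs of constant total energy. For every stable system, noise addition answers $T$ adaptive queries to accuracy $\epsilon$ from $\tilde O(\tau/\epsilon^2)$ samples. Conversely, every mechanism needs $\tilde\Omega(\tau/\epsilon)$ samples once $T\ge\tau^3$ and $\epsilon\le 1/\mathrm{polylog}(\tau)$. At inverse-polylogarithmic accuracy, the sample complexity of each individual system is therefore $\tilde\Theta(\tau)$.

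The largest erasure time of a $\lambda$-contractive system of dimension $d$ is $\Theta(d\min\{d,1/(1-\lambda)\})$. In particular, an analyst who remembers only $\tilde O(\sqrt n)$ exponential moving averages of past answers can defeat every mechanism with $n$ samples. No stable linear system of substantially smaller dimension can do so in polynomially many rounds.

## 1 Introduction

An analyst who chooses queries after seeing earlier answers can overfit a data set. The worst-case cost of this is now well understood. Differential privacy answers $T$ adaptive statistical queries to accuracy $\epsilon$ from $\tilde O(\sqrt T/\epsilon^2)$ samples [4, 1]. Gribelyuk et al. [9] recently improved this to $\tilde O(\sqrt T/\epsilon+1/\epsilon^2)$, which matches the fingerprinting lower bounds [11, 16]. On unrestricted domains, avoiding a polynomial dependence on $T$ thus requires further assumptions.

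Zrnic and Hardt [17] place the assumptions on the analyst's memory. Their analyst keeps a hidden state, updates it with each answer, and chooses the next query as an arbitrary function of the state. The analyst is *$\lambda$-progressive* if the update contracts the state by a factor $\lambda$. Writing $K=1/(1-\lambda)$, they show that $\tilde O(K/\epsilon^2)$ samples then suffice for scalar queries, whatever the dimension of the state. Their first illustration is the linear update $h_{t+1}=Ah_t+Ba_t$.

That theorem assumes that the state lies on a grid, which linear updates generally do not respect. For real-valued states, [17] gives two results. The first is a counterexample that interlaces decimal digits, and is far from linear. The second is an upper bound for linear updates, but it restricts the query maps and requires the queries to have the same dimension as the state. For scalar queries it covers only one-dimensional states. This leaves open what happens for an analyst who keeps, say, several moving averages of past answers.

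### 1.1 Our Contributions

We give upper and lower bounds for every linear time-invariant system of spectral radius at most one. Give such a system a unit input. Its *erasure time* $\tau$ is the least number of further inputs, of total energy at most $3$, that return the state exactly to zero.

**Theorem (Informal result for linear analysts).** *Fix any stable linear system and any horizon $T\ge\tau^3$. Against analysts whose memory is this system, $\tilde O(\tau/\epsilon^2)$ samples suffice for accuracy $\epsilon$. If $\epsilon\le1/\mathrm{polylog}(\tau)$, then $\tilde\Omega(\tau/\epsilon)$ samples are necessary.*

The upper bound uses independent noise and no knowledge of the system. The lower bound holds even for stateful, computationally unbounded mechanisms that know the system. We then compute the worst erasure time up to a constant factor.

**Theorem (Informal result for progressive linear analysts).** *At inverse-polylogarithmic accuracy and over long horizons, $\lambda$-progressive linear analysts of dimension $d$ have sample complexity $\tilde\Theta(d\min\{d,K\})$. Exponential moving averages attain this bound.*

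This shows how far the guarantee for progressive analysts extends to real-valued linear memory. Its polylogarithmic dependence on $T$ survives, even at $\lambda=1$. Its independence of the dimension fails for every mechanism. At $d=K$, the sample complexity is of order $K^2$ rather than $K$.

The quadratic dependence contrasts with the memory capacity of a linear recurrent network under independent inputs, which is at most $d$ [12, 8]. Our analyst uses feedback. By cancelling the mechanism's errors, it can keep about $d$ reliable bits per coordinate.

### 1.2 Proof Technique Overview

For the upper bound, we compare the ellipsoid of states reachable in $T$ steps with the one reachable in $\tau$ steps. Their volumes differ by a factor $\exp(O(\tau\log^2T))$. The proof is an estimate on how the zeros of a small polynomial can cluster, in the spirit of Erdős and Turán [7]. The noise in the last $\tau$ answers spreads the state over the smaller ellipsoid, and a max-information argument [3] gives generalization.

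The lower bound is the main construction. We show that every stable system can run an arbitrary automaton with $\tilde\Omega(\tau)$ bits of memory, although an adversary perturbs every input and no other storage is available. Orthogonal polynomials give a feedback law that confines the errors to a set of small volume. A random code then places exponentially many disjoint copies of this set within reach. The automaton runs a fingerprinting attack.

Several ingredients come from earlier work. Cancelling noise by feedback is the idea of Schalkwijk–Kailath coding [13, 6] and of sigma-delta quantization [10]. For the $d$-fold integrator, the scale $d^2$ appears in [10] and in work on polynomials with a high-order zero at one [2]. We handle adversarial errors with an exponential potential as in Spencer's balancing games [15]. The final attack is a simple version of Steinke and Ullman's [16].

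## 2 Analysts as Linear Systems

### 2.1 Problem Setting

A mechanism holds a data set $\mathcal S$ of $n$ independent samples from an unknown distribution $\mathcal P$ on a finite domain $\mathcal D$. A query is a function $q:\mathcal D\to[0,1]$. We write $q(\mathcal S)$ and $q(\mathcal P)$ for its empirical and population means.

**Definition 1 (Linear analyst).** Let $A\in\mathbb R^{d\times d}$ and $0\ne B\in\mathbb R^d$. An *$(A,B)$-analyst* starts from $h_0=0$ and acts according to
$$q_t=f_t(h_t),\qquad h_{t+1}=Ah_t+Ba_t,\qquad 0\le t<T.$$
Here $a_t\in\mathbb R$ is the mechanism's answer. The maps $f_t$ are arbitrary measurable maps from $\mathbb R^d$ to queries, fixed before $\mathcal S$ is drawn.

A mechanism is *$\epsilon$-accurate* against a class of analysts if, for every $\mathcal P$ and every analyst in the class,
$$\mathbb P\Big(\max_t|a_t-q_t(\mathcal P)|\le\epsilon\Big)\ge 9/10.$$
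Let $n^*(A,B,T,\epsilon)$ be the least $n$ for which, on every finite domain, some mechanism is $\epsilon$-accurate against $(A,B)$-analysts.

Except in Section 5, we assume that the system is *stable*, meaning that all eigenvalues of $A$ lie in the closed unit disc. Jordan blocks on the circle are allowed. After restricting to the span of $B,AB,A^2B,\dots$, we may also assume that it is controllable.

Throughout, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm. Tildes hide polylogarithmic factors in $T$, $\tau$ and $1/\epsilon$. All proofs are in the Appendix.

## 3 Erasure Time: Motivation and Generalization

On a grid, contraction eventually removes every trace of an old answer. A real-valued state can retain that trace forever. What matters then is whether later answers can mask it.

**Definition 2 (Erasure time).** For $k\ge d$, let
$$\nu_k=\min\Big\{\|g\|:\ g=(1,g_1,\dots,g_k),\ \ A^kB+g_1A^{k-1}B+\dots+g_kB=0\Big\},$$
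and let $\nu_k=\infty$ for $k<d$. The *erasure time* is $\tau=\min\{k:\nu_k\le2\}$.

Equivalently, $\tau$ is the least degree of a monic multiple of the characteristic polynomial of $A$ whose coefficient vector has norm at most $2$.

An analyst who stores the last $d$ answers has $A^d=0$, so $\tau=d$. As a second example, consider the moving averages
$$h_{t+1,i}=\lambda_ih_{t,i}+(1-\lambda_i)a_t,\qquad 1\le i\le d, \tag{1}$$
with distinct discount factors $\lambda_i\in[1-2/K,\,1-1/K]$, where $K\ge2$. This system is controllable, and it is $(1-1/K)$-progressive in every $\ell_p$-norm. The next result shows that it is extremal.

**Proposition 1.**

*(a) If $A$ has spectral radius at most $1-1/K$, where $1\le K\le\infty$, then $d\le\tau\le9d\min\{d,K\}$.*

*(b) If all eigenvalues of $A$ lie in $[1-2/K,1]$, where $K\ge2$, then $\tau\ge d\min\{d,K\}/200$.*

### 3.1 Truncated Gramian

The effect of the last $k$ answers on the state is described by the controllability Gramian
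$$W_k=\sum_{j<k}A^jB(A^jB)^\top .$$
The following lemma plays the role that the truncated analyst plays in [17]. Once erasure is possible, older answers add little volume.

**Lemma 1.** *If $\nu_k\le4$ and $T>k$, then $\log(\det W_T/\det W_k)\le Ck\log^2T$.*

### 3.2 Generalization via Noise Addition

**Theorem 1.** *Let $0<\epsilon\le1$. Answer with $a_t=q_t(\mathcal S)+\xi_t$, where the $\xi_t$ are independent and uniform on $[-\epsilon/2,\epsilon/2]$. If*
$$n\ge C\tau\log^2(2T/\epsilon)/\epsilon^2,$$
*then all $T$ answers to any $(A,B)$-analyst have error at most $\epsilon$ with probability at least $1-e^{-n\epsilon^2/4}$.*

By Proposition 1, $\tilde O(d^2/\epsilon^2)$ samples therefore suffice for every stable system of dimension $d$.

## 4 Finite-State Analysts: Simulation and Overfitting

We now show that the erasure time measures memory that an analyst can actually use.

**Definition 3 (Automaton).** An *automaton* with $R$ rounds has a finite set of states and an initial state $m_1$. For each round $r$, it has a query $q_r^m$ for every state $m$, a threshold $\vartheta_r$, and a transition map $\phi_r$. In round $r$, the mechanism is shown $m_r$ and $q_r^{m_r}$, and returns $\hat a_r$. The automaton sets
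$$\beta_r=\mathbf 1\{\hat a_r\ge\vartheta_r\},\qquad m_{r+1}=\phi_r(m_r,\beta_r).$$
The mechanism is then shown $\vartheta_r$ and $\phi_r$.

### 4.1 Simulated Analyst

In this section $\tau$ exceeds a sufficiently large absolute constant, and $k$ is the least index with $\nu_k\le4$. Fix a minimizing sequence $g=(1,g_1,\dots,g_\tau)$ in Definition 2, so that $\|g\|\le2$. The states visited under the input $g$ are
$$v_0=B,\qquad v_j=Av_{j-1}+Bg_j,\qquad v_\tau=0.$$
Put $V=\sum_{j<\tau}v_jv_j^\top$.

The first lemma gives a feedback law $L$, together with coordinates in which the errors left by this law have identity Gramian. In the same coordinates, it bounds from below the volume reached by superposing shifts of $g$.

**Lemma 2.** *We have $c\tau/\log^2\tau\le k\le\tau$. Moreover, there are coordinates in which $B$ is the first standard basis vector, and there is a vector $L$, such that $F=A-BL^\top$ satisfies*
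$$FF^\top+BB^\top=I,\qquad B^\top F=0,\qquad \|L\|\le23,\qquad \sqrt{\det V}\ge2^k14^{-d}.$$

We use these coordinates from now on, and set
$$\ell=\log(8\tau^4),\qquad \varsigma=\frac1{48\sqrt\ell},\qquad \rho=\frac{\varsigma k}{56\tau},\qquad \eta=\frac{\rho}{3\sqrt{2\ell}}\ge\frac{c}{\log^3\tau}.$$

A Gramian describes random errors, whereas the mechanism's errors are adversarial. However, the analyst can dictate the sign of each disturbance by slightly shifting its query. This is enough to keep the accumulated error small.

**Lemma 3.** *There are closed sets $Z_0,\dots,Z_{\tau^3}\subseteq\mathbb R^d$ with $0\in Z_0$, and measurable signs $\chi_t:\mathbb R^d\to\{\pm1\}$, such that every $x\in Z_t$ satisfies the following.*

*(a) $\|x\|_\infty\le\rho$ and $|L^\top x|\le23\rho$.*

*(b) If $t<\tau^3$ and $\chi_t(x)b\in[0,3\eta]$, then $Fx+Bb\in Z_{t+1}$.*

One round of the automaton will occupy an *epoch* of $2\tau$ steps. Each state $m$ gets a codeword $(\zeta_j(m))_{-\tau\le j<\tau}$. One further word $(\omega_j)_{0\le j<\tau}$ carries the newly read bit. We extend all words by zeros.

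A *label* $(m,\beta,m^+)$ describes a transition from $m$ to $m^+$ after reading $\beta$. Its symbols, planned inputs and planned states are
$$c_j=\zeta_j(m)+\beta\omega_j+\zeta_{j-2\tau}(m^+),\qquad u_j=\sum_{i=0}^{\tau}g_ic_{j-i},\qquad \hat h_j=\sum_{i=0}^{\tau-1}v_ic_{j-1-i},$$
where $g_0=1$. Since $v_\tau=0$, we have $\hat h_{j+1}=A\hat h_j+Bu_j$. The state $\hat h_0$ depends only on $m$, and we denote it by $\hat h(m)$. The epoch ends at $\hat h_{2\tau}=\hat h(m^+)$.

**Lemma 4.** *For any set of at most $2^{k/8}$ states, the words can be chosen with the following properties.*

*(a) The convolution of $g$ with each word has all entries in $[-1/12,1/12]$. In particular, $|u_j|\le1/4$.*

*(b) If two labels differ in their third entries and in at least one other entry, then their planned states satisfy $\|\hat h_j-\hat h_j'\|_\infty>2\rho$ for all $1\le j\le2\tau$.*

Labels with the same destination need not be distinguishable. This is what allows the analyst to overwrite its memory.

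**Proposition 2.** *Let $\epsilon\le\eta$ and $2\tau R\le\tau^3$. Suppose that a mechanism is $\epsilon$-accurate against $(A,B)$-analysts for $2\tau R$ rounds. Then some mechanism with the same domain and sample size is $(\epsilon/\eta)$-accurate against automata with $R$ rounds and at most $2^{k/8}$ states.*

### 4.2 Overfitting via Fingerprinting

The attack of Steinke and Ullman [16] keeps one score for each point in the support of $\mathcal P$. We prove the version that fits Definition 3.

**Lemma 5.** *Let $N\ge1$ be an integer, $R=(400N)^2$, and $0<\epsilon'\le1/100$. On a suitable finite domain, every mechanism that is $\epsilon'$-accurate against automata with $R$ rounds and $(2R+1)^N$ states uses more than $N/(10^4\epsilon')$ samples.*

Combining this with the simulation gives our main result.

**Theorem 2.** *For every stable system with $\tau\ge C$, every $T\ge\tau^3$, and every $0<\epsilon\le c/\log^3\tau$,*
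$$n^*(A,B,T,\epsilon)\ge\frac{c\,\tau}{\epsilon\log^6\tau}.$$

A $\lambda$-progressive linear system has spectral radius at most $\lambda$. Proposition 1 and the two theorems therefore give the following.

**Corollary 1.** *Let $\lambda=1-1/K$ with $2\le K<\infty$, and let $M=d\min\{d,K\}\ge C$. Suppose that $T\ge(9M)^3$ and $\epsilon\le c/\log^3M$. The largest value of $n^*$ over $\lambda$-progressive linear systems of dimension $d$ lies between*
$$\frac{cM}{\epsilon\log^6M}\qquad\text{and}\qquad\frac{CM\log^2(2T/\epsilon)}{\epsilon^2}.$$
*Every system of the form (1) satisfies the lower bound.*

For example, take $K=d=\lceil C\sqrt{n\log^3n}\,\rceil$. Then moving averages force error $\Omega(1/\log^3n)$, with probability more than $1/10$, on any mechanism with $n$ samples. The attack takes $\tilde O(n^3)$ rounds.

### 4.3 Limitations

**Accuracy and horizon.** Apart from logarithms, our bounds differ by a factor $1/\epsilon$. They are tight when $1/\epsilon$ is polylogarithmic, and we do not determine the optimal dependence on smaller $\epsilon$. At that accuracy, the general upper bounds show that a horizon of $\tilde\Omega(\tau^2)$ is needed for the conclusion of Theorem 2. We prove it from $\tau^3$ onward. We treat only scalar queries.

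**Query maps.** As in the definition of progressive analysts, only the memory is restricted. The maps $f_t$ in our lower bound depend on $\mathcal P$, use exact real arithmetic, and need not be efficient. The domain has exponential size, as in the information-theoretic bounds of [11, 16].

## 5 Beyond Stable Time-Invariant Systems

Neither stability nor time invariance can be dropped from Theorem 1, even in dimension one.

**Proposition 3.** *Fix $\lambda\in(0,1)$, and consider analysts with either of the scalar updates*
$$h_{t+1}=2h_t+a_t\qquad\text{or}\qquad h_{t+1}=\lambda h_t+(\lambda/2)^{t+1}a_t .$$
*For $T\ge400^2$ and $\epsilon\le1/2000$, every $\epsilon$-accurate mechanism needs $\Omega(\sqrt T/\epsilon)$ samples.*

The second update is both progressive and type A conservative in the sense of [17]. It gives a linear example for their negative result on continuous states.

## 6 Summary

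Over long horizons, the erasure time determines the cost of a stable linear memory, up to logarithms and the dependence on accuracy. Noise addition limits what the state reveals about the data to $\tilde O(\tau)$ bits. Against any sufficiently accurate mechanism, feedback gives the analyst $\tilde\Omega(\tau)$ rewritable bits. For progressive linear analysts, the resulting cost is $d\min\{d,1/(1-\lambda)\}$.

## A Preliminaries on Orthogonal Polynomials

Unless otherwise indicated, integrals are over the unit circle with normalized arc length. For a polynomial $P$, the quantity $\|P\|^2=\int|P|^2$ is the squared norm of its coefficient vector. If $P$ is real of degree $N$, we write $P^*(z)=z^NP(1/z)$.

Let $w\ge0$ be a continuous weight on the circle, not identically zero, with $w(\bar z)=w(z)$. Let $\mathcal T_N(w)$ be the Gram matrix of $1,z,\dots,z^{N-1}$ in $L^2(w)$. Let $D_N(w)$ be its determinant, with $D_0=1$. The monic polynomial $\Phi_N$ of degree $N$ that minimizes $\int|\Phi_N|^2w$ is real and orthogonal to all polynomials of lower degree. Denote the minimum by $\sigma_N^2$. We use the following classical facts [14, Sections 1.5 and 1.7].

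**Fact 1 (Bernstein–Szegő approximation).** We have $\sigma_N^2=D_{N+1}(w)/D_N(w)$. The zeros of $\Phi_N$ lie in the open disc. The weights $w$ and $\sigma_N^2/|\Phi_N|^2$ have the same Fourier coefficients of orders $|j|\le N$.

**Fact 2 (Szegő recursion and Verblunsky's theorem).** For $N\ge1$, there is $\alpha\in(-1,1)$ with
$$\Phi_N=z\Phi_{N-1}-\alpha\Phi_{N-1}^*,\qquad \sigma_N^2=(1-\alpha^2)\sigma_{N-1}^2.$$
For every $\theta\in(-1,1)$, the zeros of $\Phi=z\Phi_{N-1}-\theta\Phi_{N-1}^*$ lie in the open disc. The weights $w$ and $(1-\theta^2)\sigma_{N-1}^2/|\Phi|^2$ have the same Fourier coefficients of orders $|j|\le N-1$.

Let $p(z)=z^d+p_1z^{d-1}+\dots+p_d$ be the characteristic polynomial of $A$. By controllability, $P(A)B=0$ exactly when $p$ divides $P$. Thus $\nu_k=\sigma_{k-d}$ for the weight $|p|^2$, and the minimizer in Definition 2 is the coefficient vector of $p\Phi_{k-d}$. Least squares and the matrix determinant lemma give
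$$\nu_k^2=1+(A^kB)^\top W_k^{-1}A^kB=\frac{\det W_{k+1}}{\det W_k}\qquad(k\ge d). \tag{2}$$

A controllable system has *companion coordinates*, in which
$$h_{t+1}=(y_t,\dots,y_{t-d+1}),\qquad a_t=y_t+p_1y_{t-1}+\dots+p_dy_{t-d}.$$
In these coordinates $\det W_d=1$. By (2) and Fact 1, $\det W_{N+d}=D_N(|p|^2)$.

If the zeros $\lambda_i$ of $p$ lie in the open disc, then Parseval's identity gives $W_\infty=\mathcal T_d(1/|p|^2)$. Hence, for every $N$,
$$D_N(|p|^2)\le D_d(1/|p|^2)=\frac{\det W_\infty}{\det W_d}=\prod_{i,j}(1-\lambda_i\bar\lambda_j)^{-1}. \tag{3}$$
For distinct zeros, the last equality is Cauchy's determinant formula in diagonal coordinates. The general case follows by continuity. Every real monic polynomial has a companion system, so (3) applies to any such polynomial with zeros in the open disc.

## B Erasure Time: Proofs

We first record two estimates. Suppose that $\nu_k\le4$, and let $P=p\Phi_{k-d}$ be the minimizer. Its zeros $\lambda_1,\dots,\lambda_k$ lie in the closed disc. Put $s_j=\sum_i\lambda_i^j$, and for $|z|<1$ define
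$$U(z)=\sum_i\log|1-\lambda_iz|=-\operatorname{Re}\sum_{j\ge1}\frac{s_jz^j}{j},$$
$$H(z)=\sum_i\operatorname{Re}\frac{1+\lambda_iz}{1-\lambda_iz}=k+2\operatorname{Re}\sum_{j\ge1}s_jz^j .$$
Each of the $k$ summands of $H$ is positive and harmonic, and $H(z)\le2k/(1-|z|)$. Write $H_r(z)=H(rz)$.

The function $U$ is the Poisson integral of its boundary values $\log|P|$. These have mean zero, and their positive part has integral at most $\int|P|\le4$. Therefore $\int|U|\le8$. Moreover, $H-k=-2r\,\partial_rU$, and the Poisson kernel $\mathcal K_r$ satisfies $|\partial_r\mathcal K_r|\le2\mathcal K_r/(1-r)$. It follows that
$$|s_j|\le16j,\qquad \int|H_r-k|\le\frac{32}{1-r}. \tag{4}$$

### B.1 Proof of Proposition 1

**Part (a).** The bound $\tau\ge d$ holds by definition. Write $\lambda=1-1/K$, and suppose first that $\lambda<1$.

For $x\in\mathbb R^d$, put $b_j=x^\top A^jB$. Then $\sum_jb_jz^j=Y(z)/p^*(z)$ for a polynomial $Y$ of degree less than $d$. The function $Y/p$ is analytic for $|z|>\lambda$ and vanishes at infinity, so its mean square on $|z|=r$ is non-increasing for $r\ge1$. On $|z|=r\in[1,1/\lambda)$, each of the $d$ Blaschke factors of $p/p^*$ has modulus at most $(r-\lambda)/(1-\lambda r)$. Thus
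$$\sum_jr^{2j}b_j^2\le\Big(\frac{r-\lambda}{1-\lambda r}\Big)^{2d}\sum_jb_j^2 .$$
Equality holds at $r=1$. Differentiating there gives
$$\sum_jjb_j^2\le d\,\frac{1+\lambda}{1-\lambda}\sum_jb_j^2\le2dK\sum_jb_j^2.$$
For $k=\lceil4dK\rceil$, the indices $j\ge k$ therefore carry at most half of $\sum_jb_j^2$. In particular, $b_k^2\le\sum_{j<k}b_j^2$. Since $x$ was arbitrary, $A^kB(A^kB)^\top\preceq W_k$, and (2) gives $\nu_k^2\le2$.

Now let $\lambda\le1$ be arbitrary. Apply the preceding argument to $(rA,B)$ with $r=1-1/(2d)$, and let $p_r$ be the characteristic polynomial of $rA$. Since $1/(1-r\lambda)\le\min\{2d,K\}$, there is a monic polynomial $Y$ with $\|p_rY\|\le\sqrt2$ and $\deg(p_rY)\le9d\min\{d,K\}$.

For $|y|\le1$ we have $|1-y|/|1-ry|\le2/(1+r)$. On the circle, therefore, $|p/p_r|\le(1-1/(4d))^{-d}\le4/3$. Hence $\|pY\|\le4\sqrt2/3<2$.

**Part (b).** Let $m=\min\{d,K\}$. If $m<128$, the claim follows from $\tau\ge d$. Otherwise, take $k=\tau$ in (4), and put $\delta=128/m$. Keeping only the summands of $H$ that come from eigenvalues of $A$, we get
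$$\frac{dm}{130}\le\frac d{\delta+2/K}\le H(1-\delta)\le\tau+\frac{32}{\delta^2}=\tau+\frac{m^2}{512}.$$
Since $m\le d$, this gives $\tau\ge dm/200$. ∎

### B.2 Proof of Lemma 1

Every multiple of $P$ is a multiple of $p$. By (2), the ratio $\det W_T/\det W_k$ can only increase if we replace $(A,B)$ by the $k$-dimensional companion system of $P$. Make this replacement, so that $\det W_k=1$.

For $r=1-1/T$ we have $r^{-2T}\le16$. Thus $W_T$ is at most $16$ times the infinite Gramian of $(rA,B)$. The $k$-step Gramian of $(rA,B)$ has determinant $r^{k(k-1)}\le1$. The last equality in (3) now gives
$$\log\det W_T\le k\log16+\mathcal E(1-1/T),\qquad \mathcal E(r):=\sum_{j\ge1}\frac{r^{2j}|s_j|^2}{j}.$$

By (4), $\mathcal E(1/2)\le C$. By Parseval's identity, $r\mathcal E'(r)=\int(H_r-k)^2$. The lemma therefore follows by integration in $r$ once we prove
$$\int(H_r-k)^2\le\frac{Ck\log(2/\delta)}{\delta},\qquad \delta=1-r\le1/2. \tag{5}$$

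Where $H_r<128k$, we have $(H_r-k)^2\le128k|H_r-k|$. By (4), this region contributes at most $Ck/\delta$.

For $128\le s\le2/\delta$, let $E_s=\{H_r\ge sk\}$. Put $\delta'=s\delta/128\in[\delta,1/64]$ and $r'=r(1-\delta')$. Take $e^{i\varphi}\in E_s$ and $|\varphi'-\varphi|\le\delta'$, and set $z=re^{i\varphi}$ and $z'=r'e^{i\varphi'}$. Then $|1-\bar zz'|\le2\delta+2\delta'\le4\delta'$. Harnack's inequality gives
$$H(z')\ge\frac{(1-|z|^2)(1-|z'|^2)}{4|1-\bar zz'|^2}H(z)\ge\frac{\delta}{64\delta'}\,sk=2k.$$
So the set $E'=\{H_{r'}\ge2k\}$ contains the arc of radius $\delta'$ around every point of $E_s$.

We have $H_{r'}=\mathcal K_{1-\delta'}*H_r$, and this kernel puts mass at least $1/7$ on $[-\delta',\delta']$. Using (4) again,
$$\int_{E_s}H_r\le7\int_{E'}H_{r'}\le14\int|H_{r'}-k|\le\frac{C}{s\delta}.$$
The region $\{sk\le H_r<2sk\}$ thus contributes at most $Ck/\delta$ to (5). Summing over the at most $\log_2(2/\delta)$ dyadic values of $s$ proves (5). ∎

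### B.3 Proof of Theorem 1

Suppose that $q_t$ is a function of a random vector $Y$. Suppose also that $Y$ lies in a fixed set $E$ and has conditional density at most $D$ given $\mathcal S$. Fubini's theorem and Hoeffding's inequality give
$$\mathbb P\big(|q_t(\mathcal S)-q_t(\mathcal P)|>\epsilon/2\big)\le D\operatorname{vol}(E)\cdot2e^{-n\epsilon^2/2}. \tag{6}$$

Every answer lies in $[-1/2,3/2]$. Given the data and the earlier answers, it has density at most $1/\epsilon$. For $t\le\tau$, take $Y=(a_0,\dots,a_{t-1})$, so that $D\operatorname{vol}(E)\le(2/\epsilon)^\tau$.

For $t>\tau$, take $Y=h_t$. The standard Gaussian density exceeds $1/8$ on $[-1/2,3/2]$. Given $\mathcal S$ and the answers before time $t-\tau$, the law of the next $\tau$ answers is therefore at most $(8/\epsilon)^\tau$ times the standard Gaussian law. Hence the conditional law of $h_t$ is at most $(8/\epsilon)^\tau$ times a Gaussian law with covariance $W_\tau$. We may thus take $D=(8/\epsilon)^\tau(\det W_\tau)^{-1/2}$.

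The state always lies in $E=\{h:h^\top W_t^{-1}h\le4t\}$, which has volume at most $(4\sqrt t)^d(\det W_t)^{1/2}$. By Lemma 1 and $d\le\tau$,
$$\log(D\operatorname{vol}(E))\le C\tau\log^2(2T/\epsilon).$$
Summing (6) over $t<T$ and using $|\xi_t|\le\epsilon/2$ completes the proof. ∎

## C Finite-State Analysts: Proofs

### C.1 Proof of Lemma 2

Clearly $k\le\tau$. Since $\nu_j>2$ for $j<\tau$, equation (2) and Lemma 1 give $(\tau-k)\log4\le Ck\log^2\tau$. This proves the first assertion. For the second, we start in companion coordinates and put $N=k-d$.

**Step 1: a filter for the errors.** We construct a real monic polynomial $\Phi$ of degree $N$ with
$$\|p\Phi\|^2\le32,\qquad D_d(|\Phi|^2)\le16^{-N}D_N(|p|^2). \tag{7}$$
If $N=0$, take $\Phi=1$. Otherwise, apply Fact 2 to $w=|p|^2$. We have
$$\nu_{k-1}^2>16\ge\nu_k^2=(1-\alpha^2)\nu_{k-1}^2 .$$
Choose $\theta$ between $0$ and $\alpha$ with $(1-\theta^2)\nu_{k-1}^2=16$. Set
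$$\Phi=z\Phi_{N-1}-\theta\Phi_{N-1}^*=\Phi_N+(\alpha-\theta)\Phi_{N-1}^*.$$
Since $(\alpha-\theta)^2\le(1-|\theta|)^2\le1-\theta^2$, orthogonality gives
$$\|p\Phi\|^2=\nu_k^2+(\alpha-\theta)^2\nu_{k-1}^2\le32.$$
Applying (3) to $\Phi$, and then Fact 2, gives
$$D_d(|\Phi|^2)\le D_N(1/|\Phi|^2)=16^{-N}D_N(|p|^2).$$

**Step 2: a feedback law.** Let $Q_0$ be the monic orthogonal polynomial of degree $d$ for the weight $|\Phi|^2$. Since $Q_0\Phi$ is monic, $\|Q_0\Phi\|\ge1$. By Fact 1, $\int|Y/Q_0|^2\le\|Y\Phi\|^2$ for every polynomial $Y$ of degree at most $d$.

Obtain $Q$ from $Q_0$ by moving one real zero, or one conjugate pair of zeros, to the origin. Then $|Q_0|\le4|Q|$ on the circle, so
$$\int|Y/Q|^2\le16\|Y\Phi\|^2\qquad(\deg Y\le d). \tag{8}$$

Let $L$ be the coefficient vector of $Q-p$, in decreasing order of degree from $z^{d-1}$. Then $F=A-BL^\top$ is the companion matrix of $Q$. It is singular, and its eigenvalues lie in the open disc. Its infinite Gramian $\Sigma=\mathcal T_d(1/|Q|^2)$ satisfies $\Sigma=F\Sigma F^\top+BB^\top$. By (8), $\Sigma\preceq16\,\mathcal T_d(|\Phi|^2)$, so (7) gives
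$$\det\Sigma\le16^{d-N}D_N(|p|^2). \tag{9}$$
The function $p/Q$ is analytic on and outside the circle and equals $1$ at infinity. Its mean on the circle is therefore $1$. By (7) and (8),
$$L^\top\Sigma L=\int|1-p/Q|^2=\int|p/Q|^2-1\le512<23^2.$$

**Step 3: the volume of the signal.** Drive the original system with $a=g*c$, where $c_0,\dots,c_{k-1}$ are independent standard Gaussians and $c_j=0$ for $j<0$. The map from $c$ to $(y_0,\dots,y_{k-1})$ is triangular with unit diagonal. The covariance of this vector thus has determinant $1$.

Its last $d$ entries form $h_k$, which has covariance $\sum_{j<k}v_jv_j^\top\preceq V$. Let $\Gamma$ be the conditional covariance of $(y_0,\dots,y_{N-1})$ given $h_k$. Then $\det V\cdot\det\Gamma\ge1$.

Let $J$ be the $k\times N$ matrix whose columns are the shifts of $(1,p_1,\dots,p_d)$. Then $J^\top J=\mathcal T_N(|p|^2)$. The vector $(a_0,\dots,a_{k-1})$ equals $J(y_0,\dots,y_{N-1})^\top$ plus a linear function of $h_k$. Hence
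$$\operatorname{tr}(J\Gamma J^\top)\le\sum_{t<k}\operatorname{Var}(a_t)\le4k.$$
For $N\ge1$, the arithmetic–geometric mean inequality gives
$$\det\Gamma\cdot D_N(|p|^2)\le(4k/N)^N\le4^Ne^d.$$
Therefore $\det V\ge4^{-N}e^{-d}D_N(|p|^2)$. This also holds for $N=0$, where $\det V\ge1$. Together with (9),
$$\frac{\det V}{\det\Sigma}\ge4^N(16e)^{-d}=4^k(64e)^{-d}\ge4^k14^{-2d}.$$

**Step 4: normalization.** Change coordinates so that $\Sigma=I$. This gives $FF^\top+BB^\top=I$ and the claimed bounds on $L$ and $V$. Since $F$ is singular, some unit vector $x$ has $F^\top x=0$. Then $BB^\top x=x$, so $B=\pm x$. Thus $\|B\|=1$ and $B^\top F=0$. An orthogonal change of coordinates makes $B$ the first basis vector. ∎

### C.2 Proof of Lemma 3

Let $\Theta$ consist of the standard basis vectors, the vector $L/23$, and their negatives. The identity $FF^\top+BB^\top=I$ telescopes to $\sum_{j\ge0}(\theta^\top F^jB)^2\le1$ for every $\theta\in\Theta$.

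Put $\kappa=3\eta$ and $\mu=\sqrt{2\ell}/\kappa$. Define the convex functions
$$G_t(x)=\sum_{\theta\in\Theta}\sum_{s=t}^{\tau^3}\exp\Big(\mu\,\theta^\top F^{s-t}x+\ell\sum_{j<s-t}(\theta^\top F^jB)^2\Big),$$
and let $Z_t=\{x:G_t(x)\le e^{2\ell}\}$.

There are at most $2(d+1)(\tau^3+1)\le e^\ell$ terms. Hence $G_0(0)\le e^{2\ell}$ and $0\in Z_0$. For $x\in Z_t$, the terms with $s=t$ give $\theta^\top x\le2\ell/\mu=\rho$. This proves (a).

Since $\cosh y\le e^{y^2/2}$ and $\mu^2\kappa^2/2=\ell$, a termwise comparison gives
$$\tfrac12G_{t+1}(Fx+\kappa B)+\tfrac12G_{t+1}(Fx-\kappa B)\le G_t(x).$$
Let $\chi_t(x)$ be the sign that gives the smaller value, taking $+1$ in a tie. The function $b\mapsto G_{t+1}(Fx+Bb)$ is at most $G_t(x)$ at $b=\chi_t(x)\kappa$. By convexity, the same holds at $b=0$, and hence on the segment between these points. This proves (b). ∎

### C.3 Proof of Lemma 4

Write $\pi_0=4\rho/\varsigma=k/(14\tau)\le1/14$.

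**Drawing the words.** Draw $\omega_0,\dots,\omega_{\tau-1}$ in order. Given the earlier entries, put $b_j=B^\top\sum_{i=1}^jv_i\omega_{j-i}$. Draw $\omega_j$ from $\mathcal N(0,\varsigma^2)$ conditioned on
$$|b_j+\omega_j|>2\rho\quad\text{and}\quad|b_j-\omega_j|>2\rho. \tag{10}$$
The excluded set is symmetric and has Gaussian measure at most $8\rho/(\varsigma\sqrt{2\pi})\le\pi_0$. Consequently, for real $s$,
$$\mathbb E[e^{s\omega_j}\mid\omega_0,\dots,\omega_{j-1}]\le1+2(e^{s^2\varsigma^2/2}-1)\le e^{s^2\varsigma^2}.$$
Since $\|g\|\le2$, each entry of $g*\omega$ exceeds $1/12$ in absolute value with probability at most $2\exp(-1/(48\varsigma)^2)=2e^{-\ell}$. There are at most $3\tau$ nonzero entries. Thus $\omega$ satisfies (a) with probability at least $3/4$.

The same calculation applies to a word with law $\mathcal N(0,\varsigma^2I_{2\tau})$. Draw the codewords $\zeta(m)$ independently from this law conditioned on (a), and independently of $\omega$.

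**Separation.** Fix two labels as in (b), and a position $1\le j\le2\tau$.

Suppose first that their first entries agree and $j<\tau$. Their bits then differ, so the first coordinate of $\hat h_j-\hat h'_j$ is $\pm(b_{j-1}+\omega_{j-1})$. Separation follows from (10).

For all other cases, consider first the law under which all entries of all words are independent $\mathcal N(0,\varsigma^2)$ variables. The differences $c_i-c_i'$, for $j-\tau\le i<j$, are independent because their indices are distinct modulo $2\tau$. Each has variance at least $\varsigma^2$:

- For $i\ge\tau$, the third entries of the labels differ.
- For $i<\tau$, either the first entries differ, or else the bits differ and $i\ge j-\tau\ge0$.

Hence $\hat h_j-\hat h_j'$ is Gaussian with covariance at least $\varsigma^2V$. By Lemma 2, it lies in $[-2\rho,2\rho]^d$ with probability at most
$$(4\rho/\varsigma)^d(\det V)^{-1/2}\le(14\pi_0)^d2^{-k}\le2^{-k}.$$

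This event involves only $\omega$ and at most four codewords. Their actual joint density exceeds the Gaussian density by a factor of at most
$$16(1-\pi_0)^{-\tau}\le16e^{k/7}\le16\cdot2^{k/4}.$$
There are at most $4\cdot2^{k/2}$ pairs of labels and $2\tau$ positions. So (b) fails with probability at most $128\tau2^{-k/4}$. This is less than $1/2$ for large $\tau$, because $k\ge c\tau/\log^2\tau$. Both properties therefore hold with positive probability. ∎

### C.4 Proof of Proposition 2

Fix words as in Lemma 4. They do not depend on the automaton's queries, thresholds or transitions. Given an automaton, we construct an $(A,B)$-analyst.

**The query maps.** Let $h_t^\circ=h_t-\frac12\sum_{i<t}A^iB$, so that $h_{t+1}^\circ=Ah_t^\circ+B(a_t-\frac12)$. Write $t=2\tau r+j$, where $0\le r<R$ is the epoch and $0\le j<2\tau$.

In epoch $r\ge1$, the *admissible* labels are those of the form $(m,\beta,\phi_r(m,\beta))$. In epoch $0$ there is one special admissible label, with third entry $m_1$ and symbols $c_j=\zeta_{j-2\tau}(m_1)$. It has $\hat h_0=0$ and $|u_j|\le1/4$.

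The analyst selects a label and a vector $x$ as follows, using a fixed order to break ties.

- If $r\ge1$ and $j=0$, it finds a state $m$ with $x:=h_t^\circ-\hat h(m)\in Z_t$. It computes $\hat a_r=|B^\top x|/\eta-1$ and $\beta=\mathbf 1\{\hat a_r\ge\vartheta_r\}$, and selects $(m,\beta,\phi_r(m,\beta))$.
- Otherwise, it selects an admissible label with $x:=h_t^\circ-\hat h_j\in Z_t$.

If the search fails, it asks the zero query. Otherwise, let $m^+$ be the third entry of the selected label. Put $q=q_{r+1}^{m^+}$ if $j=2\tau-1$, and $q=0$ at the other positions. The analyst asks
$$f_t(h_t)=\tfrac12+u_j-L^\top x+\chi_t(x)\,\eta\,(1+q). \tag{11}$$
This query takes values in $[0,1]$, because $1/4+23\rho+2\eta<1/2$. It is a measurable function of $t$ and $h_t$ alone.

**Correctness.** Suppose that all answers have error at most $\epsilon\le\eta$. Let $m_1,m_2,\dots$ be the states of the automaton under the answers $\hat a_1,\hat a_2,\dots$. We show by induction that, throughout epoch $r$, the search succeeds and $m^+=m_{r+1}$.

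This holds at $t=0$, since $0\in Z_0$. Suppose that it holds at time $t$. By (11),
$$a_t=\tfrac12+u_j-L^\top x+b,\qquad\text{where}\quad\big|\chi_t(x)b-\eta(1+q(\mathcal P))\big|\le\epsilon.$$
Thus $\chi_t(x)b\in[0,3\eta]$. By Lemma 3,
$$h_{t+1}^\circ=\hat h_{j+1}+(Fx+Bb),\qquad Fx+Bb\in Z_{t+1}.$$

If the epoch continues, the current label passes the next test, so the search succeeds. Any other label that passes has its planned state within $2\rho$ of $\hat h_{j+1}$ in the maximum norm. Admissible labels with different third entries also differ in another entry. Lemma 4(b) therefore shows that the next selected label has the same third entry.

If the epoch ends, then $\hat h_{2\tau}=\hat h(m_{r+1})$. By Lemma 4(b) at position $2\tau$, the points $\hat h(m)$ are more than $2\rho$ apart. The search thus finds $m=m_{r+1}$. Since $B^\top(Fx+Bb)=b$, the analyst computes $\hat a_{r+1}=|b|/\eta-1$, and
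$$\big|\hat a_{r+1}-q_{r+1}^{m_{r+1}}(\mathcal P)\big|\le\epsilon/\eta. \tag{12}$$
It then selects a label with third entry $m_{r+2}$, which completes the induction. The last value $\hat a_R$ is computed from the final state in the same way.

**The reduction.** Let $\mathcal M$ be the given mechanism. In round $r+1$ of the automaton game, the new mechanism has been shown $m_{r+1}$ and $q_{r+1}^{m_{r+1}}$, as well as $\vartheta_r$ and $\phi_r$ if $r\ge1$. It uses these to simulate epoch $r$ of the analyst against $\mathcal M$, and returns $\hat a_{r+1}$. If a search fails or $m^+\ne m_{r+1}$, it stops simulating and answers zero from then on.

By the induction, it can stop only after an inaccurate answer of $\mathcal M$. With probability at least $9/10$ there is no such answer, and then (12) holds in every round. ∎

### C.5 Proof of Lemma 5

Put $\gamma=100\epsilon'\le1$. Suppose for a contradiction that an accurate mechanism has $\gamma n\le N/100$. We draw a distribution and an automaton at random. The accuracy guarantee holds for every outcome, and hence also on average.

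**The distribution.** The domain is $\{\bot\}\cup([N]\times\{0,1\}^R)$. Draw independent uniform keys $\kappa_1,\dots,\kappa_N\in\{0,1\}^R$. Let $\mathcal P$ put mass $\gamma/N$ on each point $(i,\kappa_i)$, and the remaining mass on $\bot$. The set $I$ of indices that appear in the sample satisfies $\mathbb E|I|\le N/100$.

**The automaton.** Independently for each round, draw $\pi_r$ uniformly from $[0,1]$ and $\vartheta_r$ uniformly from $[0,\gamma]$. Given $\pi_r$, draw independent bits $X_{ri},Y_{ri}\sim\mathrm{Bernoulli}(\pi_r)$ for $i\in[N]$.

The state is a vector of scores in $\{-R,\dots,R\}^N$, initially zero. An index is *active* if its score is below $\Lambda=10\sqrt R=4000N$. The query in round $r$ maps $(i,y)$ to $y_r\oplus\kappa_{ir}\oplus X_{ri}$ if $i$ is active, and is zero elsewhere. Its population mean is $\frac\gamma N\sum_{i\text{ active}}X_{ri}$.

The transition adds $\beta_r(X_{ri}-Y_{ri})$ to each active score. To define it on all states, we clip scores to $[-R,R]$. Clipping never occurs in an actual run.

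**Indices outside the sample.** Condition on the *past*: the sample, the mechanism's coins, and all random choices for earlier rounds, including their key bits. The bits $\kappa_{ir}$ with $i\notin I$ are still independent and uniform, so they hide the corresponding $X_{ri}$. Hence $\mathbb E[\beta_r\mid\text{past},\pi_r,X_r,Y_r]$ depends on the current round only through the bits $X_{ri}$ with $i\in I$ active.

For $i\notin I$, the score is therefore a martingale with increments bounded by $1$. By Kolmogorov's inequality, it reaches $\Lambda$ with probability at most $R/\Lambda^2=1/100$. Counting also the indices in $I$, the expected fraction of inactive indices is always at most $2/100$.

**Indices in the sample.** We use the standard fingerprinting identity [16, 5]. Let $\varphi(\pi)=\mathbb E[\beta_r\mid\text{past},\pi_r=\pi]$. Differentiating the product Bernoulli law gives
$$\mathbb E\Big[\beta_r\sum_{i\in I\text{ active}}(X_{ri}-Y_{ri})\ \Big|\ \text{past},\pi_r=\pi\Big]=\pi(1-\pi)\varphi'(\pi).$$
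Integrating by parts, the total score of $I$ has expected increment $\mathbb E[(2\pi_r-1)\beta_r]$.

Averaging over $\vartheta_r$ replaces $\beta_r$ by $\tilde a_r$, the value $\hat a_r/\gamma$ clipped to $[0,1]$. Let $\bar X_r=\frac1N\sum_iX_{ri}$. Adding the failure probability, the permitted error and the inactive fraction gives
$$\mathbb E|\tilde a_r-\bar X_r|\le\tfrac1{10}+\tfrac1{100}+\tfrac2{100}=0.13.$$
Also, $\mathbb E[(2\pi_r-1)\bar X_r]=1/6$. The expected increment is thus more than $1/30$.

After $R$ rounds, the expected total score of $I$ exceeds $R/30>5000N^2$. But no score exceeds $\Lambda$, so this total is at most $4000N^2$, a contradiction. ∎

### C.6 Proof of Theorem 2

Take $N=\lfloor c_1\tau/\log^3\tau\rfloor$ and $R=(400N)^2$, where $c_1$ is a sufficiently small absolute constant. For large $\tau$, we have $N\ge1$ and $2\tau R\le\tau^3\le T$. Since $k\ge c\tau/\log^2\tau$, we also have $(2R+1)^N\le2^{k/8}$.

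The assumption on $\epsilon$ ensures that $\epsilon/\eta\le1/100$. Proposition 2 and Lemma 5 now give
$$n^*(A,B,T,\epsilon)>\frac{N\eta}{10^4\epsilon}\ge\frac{c\,\tau}{\epsilon\log^6\tau}.\qquad∎$$

## D Beyond Stable Time-Invariant Systems: Proofs

### D.1 Proof of Proposition 3

Multiplying the state of the first system by $(\lambda/2)^t$ gives the state of the second. It therefore suffices to treat the first. We simulate an arbitrary automaton at one step per round, using the cancellation idea of [13].

Write $h_t=z_t+x_t$, where $z_t$ is the nearest multiple of $1/4$. Put $\beta_0=0$, and put $\beta_t=\mathbf 1\{20x_t\ge\vartheta_t\}$ for $t\ge1$. At time $t$, ask
$$\frac{1+\beta_t}{4}-2x_t+\frac{q_{t+1}^{m_{t+1}}}{20}.$$
As long as the answers are $\epsilon$-accurate, induction gives
$$|x_t|\le\frac1{10},\qquad z_{t+1}=2z_t+\frac{1+\beta_t}4,\qquad\big|20x_{t+1}-q_{t+1}^{m_{t+1}}(\mathcal P)\big|\le20\epsilon.$$
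In particular, the query takes values in $[0,1]$.

The binary digits of $4z_t-(2^t-1)$ are $\beta_0,\dots,\beta_{t-1}$. Together with $\beta_t$, they determine $m_{t+1}$. The query is therefore a function of $t$ and $h_t$. If this decoding fails or $|x_t|>1/10$, the analyst asks the zero query.

As in the proof of Proposition 2, an $\epsilon$-accurate mechanism now yields a $20\epsilon$-accurate mechanism against all automata with at most $T$ rounds. Lemma 5 with $N=\lfloor\sqrt T/400\rfloor$ gives $n=\Omega(\sqrt T/\epsilon)$. ∎
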